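# A Short Proof of the Stability Theorem for Uniform-Prize Weighted Voting Games

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the theorem of Lee et al. on $k$-prize weighted voting games with positive weights and equal prizes. It states that an outcome stable against single-coalition deviations exists exactly when there are $k$ iterative singleton winners, and that these players then receive one prize each. The proof examines one set of players: the highest-ranked set that is paid less than a whole prize. It allows any tie-breaking order, and needs no weight estimates, maximin share partitions or case analysis of the payoffs. It also shows that the iteration in the statement is redundant, and that once the players are sorted, one comparison decides whether a stable outcome exists.

## 1 Introduction

In a weighted voting game, a coalition succeeds when the weights of its members reach a fixed quota [3, 5]. Lee et al. [6] replaced the quota by a competition: the players split into coalitions, and the $k$ heaviest coalitions each collect a prize. The earnings of a coalition now depend on how its rivals organise themselves, which makes these games partition function games [8].

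The main characterisation in that paper [6, Theorem 4.9] concerns equal prizes. Call a player a *singleton winner* if it can secure a prize alone. Remove all such players, with one prize each, and repeat. The theorem says that a stable outcome exists if and only if this process uses up all $k$ prizes, and that every stable outcome gives the prizes to the removed players.

The original proof first bounds the weights in a game without singleton winners. It then takes a maximin share partition into $k+1$ sets and finds a deviation through a nested case analysis, using the weight bounds for integral payoffs and an exchange argument for fractional ones. Finally, it lifts the deviation from the reduced game to the original one.

We replace these steps by one extremal choice. Given a stable outcome, take the highest-ranked set $Z$ that is paid less than one prize. Stability provides $k$ rival coalitions that outrank $Z$. They absorb all the prize money, so $Z$ is paid nothing. Adding any one player to $Z$ raises its rank, so that player must hold a whole prize.

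Sections 2 and 3 recall the model and its stability concepts. Section 4 proves the theorem from the definitions and derives its corollaries. Section 5 discusses earlier work, including the steps that we share with [6], and Section 6 concludes.

## 2 Preliminaries

All definitions are those of [6], specialised to prizes of value $1$. A *coalition* is a non-empty set of players.

**Definition 2.1 (Uniform-prize game).** A *$k$-uniform-prize weighted voting game*, or *game* for short, has players $N=\{1,\dots,n\}$ with positive rational weights $w_1,\dots,w_n$, and $k$ prizes of value $1$, where $1\le k\le n$. It comes with a strict total order $\succ$ on $2^N$ such that $A\succ B$ whenever $w(A)>w(B)$, where $w(A)=\sum_{i\in A}w_i$.

We say that $A$ *beats* $B$ if $A\succ B$. In a partition $\pi$ of $N$, a coalition $C\in\pi$ *loses* if at least $k$ coalitions of $\pi$ beat it, and *wins* otherwise. Its value $v(C,\pi)$ is $0$ or $1$ accordingly. At most $k$ coalitions win in any partition.

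The weights enter the proof of the theorem only through the following consequence of their positivity:

$$A\supsetneq B\quad\Longrightarrow\quad A\succ B. \tag{1}$$

**Definition 2.2 (Outcome).** An *outcome* $(\pi,\vec x)$ consists of a partition $\pi$ of $N$ and payoffs $x_1,\dots,x_n\ge 0$ with $x(C)=v(C,\pi)$ for each $C\in\pi$, where $x(C)=\sum_{i\in C}x_i$.

In particular, every outcome has $x(N)\le k$.

**Example 2.3 (An unstable outcome).** Let $k=2$ and $\vec w=(6,4,3,2)$. When everyone stands alone, the payoffs are $(1,1,0,0)$. Players 3 and 4 do better by joining forces: only a rival containing player 1 can beat them, so they are sure of a prize.

## 3 Deviation and Stability Concepts

Players deviate only when they gain under every response of the others.

**Definition 3.1 (SCD).** A coalition $C$ is a *single-coalition deviation* (SCD) from $(\pi,\vec x)$ if $x(C)<v(C,\pi')$ for every partition $\pi'$ of $N$ that contains $C$.

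The next three concepts appear only in Corollary 4.5.

**Definition 3.2 (Multi-coalition deviations).** Let $\pi_D$ be a partition of a coalition $D$. It is a deviation from $(\pi,\vec x)$ of one of the following types if the stated condition holds for every partition $\pi'\supseteq\pi_D$ of $N$.

- *MCD:* $x(C)<v(C,\pi')$ for all $C\in\pi_D$.
- *wMCD (weak):* $x(C)\le v(C,\pi')$ for all $C\in\pi_D$, with at least one strict inequality.
- *MCDT (with transfers):* $x(D)<\sum_{C\in\pi_D}v(C,\pi')$.

**Definition 3.3 (Stability and core).** For each of the four types $\theta$, an outcome is *$\theta$-stable* if it admits no deviation of type $\theta$. These outcomes form the *$\theta$-core*.

Since all values are $0$ or $1$, an outcome is SCD-stable exactly when every coalition $C$ with $x(C)<1$ loses in some partition.

## 4 Characterising Stability

**Definition 4.1 (Singleton winners and ISWs).** Player $i$ is a *singleton winner* if $\{i\}$ wins in every partition that contains it. To *reduce* a game is to delete its singleton winners and equally many prizes, keeping the weights and the order on the remaining players. Reduce repeatedly until no prize or no singleton winner is left. The deleted players are the *iterative singleton winners* (ISWs).

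Let $S$ denote the set of singleton winners of the original game. They all win in the partition into singletons, so $|S|\le k$.

**Lemma 4.2.** *The set of ISWs is $S$.*

*Proof.* If $|S|=k$, the process stops after one round. Otherwise, take any $i\notin S$. In some partition containing $\{i\}$, there are $k$ coalitions that beat $\{i\}$. They are disjoint, so at least $k-|S|$ of them avoid $S$. These can still form in the reduced game, where they make $\{i\}$ lose. Hence the reduced game has no singleton winner. $\square$

**Theorem 4.3 (Lee et al. [6, Theorem 4.9]).** *A $k$-uniform-prize weighted voting game has an SCD-stable outcome if and only if it has $k$ ISWs. Every SCD-stable outcome pays $1$ to each ISW and $0$ to every other player.*

*Proof.* By Lemma 4.2, the ISWs are the members of $S$.

Let $(\pi,\vec x)$ be SCD-stable. Let $Z$ be the $\succ$-largest subset of $N$ with $x(Z)<1$, which exists because $x(\emptyset)=0$. By this choice,

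$$A\succ Z\quad\Longrightarrow\quad x(A)\ge 1. \tag{2}$$

The set $W=N\setminus Z$ contains $k$ disjoint coalitions $C_1,\dots,C_k$ that beat $Z$. (Stability provides them if $Z\ne\emptyset$; otherwise any $k$ singletons will do.) By (2), they are paid at least $k$ in total. As $x(N)\le k$, we get $x(Z)=0$. Now (1) and (2) give

$$x_i=x(Z\cup\{i\})\ge 1\qquad\text{for every } i\in W.$$

Therefore $|W|\le k$, so $C_1,\dots,C_k$ are precisely the singletons of $W$. Thus $W$ consists of $k$ players, each of whom is paid exactly $1$ and beats $Z$ alone.

Let $i\in W$. A coalition that beats $\{i\}$ also beats $Z$, so by (2) it contains a member of $W$. A partition containing $\{i\}$ has at most $k-1$ such coalitions, so $i\in S$. Since $|S|\le k$, we conclude that $S=W$. Hence there are $k$ ISWs, and the payoffs are as stated.

Conversely, suppose that $|S|=k$. The partition into singletons pays $1$ to each member of $S$. A coalition $C$ that is paid less than $1$ is therefore disjoint from $S$. If $C$ forms and everyone else stays alone, the members of $S$ take all $k$ prizes and $C$ loses. So this outcome is SCD-stable. $\square$

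The set $Z$ also yields an explicit test for stability, from which we recover [6, Corollary 4.12].

**Corollary 4.4.** *Label the players of a $k$-uniform-prize game so that $\{1\}\succ\dots\succ\{n\}$. The SCD-core is non-empty if and only if*

$$\{k\}\succ\{k+1,\dots,n\}, \tag{3}$$

*where the right-hand side is empty for $k=n$. In that case $S=\{1,\dots,k\}$. In particular, non-emptiness is decidable in polynomial time whenever $\succ$ is.*

*Proof.* Given a stable outcome, take $Z$ and $W$ as above. Each member of $W$ beats $Z$, and hence, by (1), each member of $Z$. So $W=\{1,\dots,k\}$, and (3) holds.

Conversely, assume (3) and let $i\le k$. By (1), no subset of $\{k+1,\dots,n\}$ beats $\{i\}$. Every rival that beats $\{i\}$ thus contains one of the other $k-1$ players in $\{1,\dots,k\}$, so $i\in S$. Hence $S=\{1,\dots,k\}$, and Theorem 4.3 applies. $\square$

We also recover the extension to the other deviation concepts [6, Corollaries 4.10 and 4.11].

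**Corollary 4.5.** *The SCD-, MCD-, wMCD- and MCDT-cores of a $k$-uniform-prize game are equal.*

*Proof.* An SCD is an MCD with one part, an MCD is a wMCD, and a wMCD is an MCDT. It therefore suffices to show that an SCD-stable outcome admits no MCDT. Given a partition $\pi_D$ of a coalition $D$, let the players outside $D$ stay alone. Those in $S\setminus D$ win, so the deviators collect at most $k-|S\setminus D|$. By Theorem 4.3, this equals $|S\cap D|=x(D)$. $\square$

We end with two remarks on the scope of the theorem. Neither is used above.

**Remark 1 (The role of the weights).** The proofs apply to every strict total order on $2^N$ that satisfies (1), whether or not it comes from weights. This includes games with zero weights, provided that ties respect inclusion.

Without (1), the theorem can fail. Take $n=3$ and $k=1$, and let $\{2,3\}\succ\{1\}\succ\{2\}\succ\{3\}$ be the four highest sets. There is no singleton winner, yet the partition $\{\{2,3\},\{1\}\}$ with payoffs $(0,\tfrac12,\tfrac12)$ is SCD-stable.

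**Remark 2 (Weight thresholds).** For $n>k$, [6, Lemma 4.3] describes singleton winners through the threshold $w(N)/(k+1)$. Contrary to the "only if" part of that lemma, a singleton winner can fall below the threshold. Player 2 does so when $k=2$ and $\vec w=(10,2,1)$.

Theorem 4.3 remains true if each round deletes only those singleton winners who reach the threshold of the current game. The argument of Lemma 4.2, applied to the set deleted so far, shows that only members of $S$ are ever deleted. Conversely, if $|S|=k$, then (3) holds. After relabelling, it continues to hold as members of $S$ leave with their prizes, for as long as a prize remains. It makes the top remaining player a singleton winner who reaches the threshold, so all of $S$ is eventually deleted.

## 5 Related Work

**The original proof:** The model, Theorem 4.3, Corollary 4.5 and polynomial-time decidability are due to Lee et al. [6], whose proof is the only earlier one that we know of. Our argument for the converse direction is essentially theirs. We also borrow a counting step from [6, Lemma 4.8]: if $k$ disjoint sets are each paid at least $1$, nothing is left for anyone else. They apply it to a maximin share partition, a notion adapted from fair division [2]. What we add is to define the extremal set through the payoffs and then to enlarge it by a single player. This determines every payoff at once, in the original game.

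**Standard weighted voting games:** The core of a standard weighted voting game is non-empty exactly when there is a veto player [3, 5]. When several coalitions may meet the quota simultaneously, deciding whether a stable outcome exists is NP-hard [4], in contrast with Corollary 4.4.

**Games with one prize:** For $k=1$, a coalition can guarantee the prize exactly when it beats its complement. Theorem 4.3 then amounts to a case of the classical fact that essential constant-sum games have empty cores (see, e.g., [7]). Van den Brink, Dimitrov and Rusinowska [9] study when simple games in partition function form can be represented by weights under which a heaviest coalition wins.

**Pessimistic deviators:** As noted in [6], the SCD-core is an instance of the $\alpha$-core of Aumann and Peleg [1].

## 6 Conclusions

With equal prizes, the stability theorem follows from two facts: the total payoff is at most $k$, and a set rises in rank when it gains a member. Stable outcomes exist precisely when the $k$-th ranked player beats all lower-ranked players together. Our argument uses the equality of the prizes when it measures every coalition against the same target payoff. It would be interesting to know whether choosing one extremal set for each prize value can characterise stability when the prizes differ.

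## References

[1] R. J. Aumann and B. Peleg. Von Neumann–Morgenstern solutions to cooperative games without side payments. *Bulletin of the American Mathematical Society* 66 (1960), 173–179.

[2] E. Budish. The combinatorial assignment problem: Approximate competitive equilibrium from equal incomes. *Journal of Political Economy* 119 (2011), 1061–1103.

[3] G. Chalkiadakis, E. Elkind and M. Wooldridge. *Computational Aspects of Cooperative Game Theory*. Morgan & Claypool, 2011.

[4] E. Elkind, G. Chalkiadakis and N. R. Jennings. Coalition structures in weighted voting games. In *Proceedings of ECAI*, 2008.

[5] E. Elkind, L. A. Goldberg, P. W. Goldberg and M. Wooldridge. On the computational complexity of weighted voting games. *Annals of Mathematics and Artificial Intelligence* 56 (2009), 109–131.

[6] W.-C. Lee, D. Hyland, A. Abate, E. Elkind, J. Gan, J. Gutierrez, P. Harrenstein and M. Wooldridge. $k$-Prize weighted voting games. In *Proceedings of AAMAS*, 2023. arXiv:2302.13888. Statement numbers refer to the arXiv version.

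[7] G. Owen. *Game Theory*, third edition. Academic Press, 1995.

[8] R. M. Thrall and W. F. Lucas. $n$-person games in partition function form. *Naval Research Logistics Quarterly* 10 (1963), 281–298.

[9] R. van den Brink, D. Dimitrov and A. Rusinowska. Winning coalitions in plurality voting democracies. *Social Choice and Welfare* 56 (2021), 509–530.
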